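# American options with transaction costs: the buyer's price on a binomial lattice is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the complexity of the two ends of the arbitrage-free price interval of a cash-settled American option, in a discrete-time market with one stock and proportional transaction costs. On a recombining tree the upper end can be computed in polynomial time, and the same has been asserted of the lower end, the buyer's price. We show that comparing the buyer's price with a given rational number is PSPACE-complete. This holds in the standard binomial lattice with zero interest, for any fixed volatility and arbitrarily small fixed costs, when the payoff is a given function of date and stock price. It also holds for the ordinary American put when the stock follows a Markov chain given as input. Without any complexity assumption, the known backward induction can produce $2^{\Omega(\sqrt n)}$ linear pieces on an $n$-step lattice. We also prove two positive results for arbitrage-free markets. The buyer's price is computable in polynomial time on an explicitly listed event tree, and it has a fully polynomial approximation scheme on every recombining tree.

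**Key words** American options – transaction costs – lower hedging price – binomial model – computational complexity – PSPACE – approximation scheme.

## 1 Introduction

This paper asks how hard it is to compute the arbitrage-free prices of an American option when one stock is traded in discrete time with proportional transaction costs. These prices form an interval $[h_{\rm low},h_{\rm up}]$. We find that its two ends differ sharply in complexity, even in the most familiar market model.

Without frictions, an American option is priced by one pass of backward induction through the binomial lattice (Cox et al., 1979). The method is practical because the lattice recombines: $n$ steps give $2^n$ paths but only $O(n^2)$ nodes.

With transaction costs, Chalasani and Jha (2001) proved that an option with discounted payoff $G$ has

$$h_{\rm up}=\max_X\ \max_{\mathbf P\in\mathcal P(X)}\mathbb E^{\mathbf P}G_X,\qquad h_{\rm low}=\max_\tau\ \min_{\mathbf P\in\mathcal P(\tau)}\mathbb E^{\mathbf P}G_\tau .\tag{1.1}$$

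Here $X$ is a randomized stopping time, $\tau$ is an ordinary one, and $\mathcal P(\cdot)$ is a set of approximate martingale measures. They asked for efficient algorithms to approximate these expressions. Bouchard and Temam (2005) extended the seller's duality to several assets, and Tokarz and Zastawniak (2006) treated the binomial model with small costs.

Roux and Zastawniak (2009) gave backward inductions for both prices in a general one-stock model. Each node carries a piecewise linear function of the stock position. They observe that the buyer's problem is not convex, and they describe both procedures as growing polynomially with the number of steps of a recombining tree. Zhang et al. (2011) developed a parallel implementation. Convexity is restored if the option may be exercised gradually (Roux and Zastawniak, 2014), but that is a different contract.

Our main contribution is to show that the buyer's problem is as hard as any problem solvable in polynomial space. Fix rational cost rates $0<\lambda<1$ for purchases and $0\le\mu<1$ for sales, and take the interest rate to be zero. Deciding whether $h_{\rm low}\ge x$ is PSPACE-complete in each of two settings.

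* **Standard market, given payoff** (Theorem 7.2). The market is the $n$-step binomial lattice with up factor $1+\sigma/\sqrt n$, where $n$ is a square and $\sigma>0$ is any fixed rational. The input lists a payoff for each node.
* **Standard payoff, given market** (Theorem 8.1). The option is an at-the-money American put. The input lists the possible moves of a one-dimensional Markov stock price.

Hence no exact reformulation of $h_{\rm low}$ can be evaluated in polynomial time on recombining trees, unless P = PSPACE. For the buyer's backward induction itself, polynomial growth fails unconditionally (Corollary 7.3).

Two positive results locate the difficulty. On an explicitly listed event tree, which is the model of Chalasani and Jha, $h_{\rm low}$ is computable in polynomial time (Theorem 4.2). On any arbitrage-free recombining tree it can be approximated within a factor $1-\varepsilon$ in time polynomial in the input size and $1/\varepsilon$ (Theorem 9.1). Together with the known algorithm for $h_{\rm up}$, this answers their question for one stock.

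### 1.1 Outline of the paper

Section 2 describes the market. Section 3 collects properties of the backward induction and shows that polynomial space suffices. Section 4 treats the two cases solvable in polynomial time.

Section 5 introduces a small stack machine whose instructions imitate the backward induction, and Section 6 programs it to evaluate quantified Boolean formulas. The truth values are stored in the digits of the buyer's stock position. Section 7 builds the machine inside the binomial lattice, and Section 8 builds it from an American put. Section 9 gives the approximation scheme, and Section 10 lists open questions.

Earlier hardness results in option pricing rely on path-dependent payoffs (Chalasani et al., 1999) or on many layers of compound options (Braverman and Pasricha, 2014). Neither feature is present here. The closest argument that we know is the PSPACE-hardness proof of Fearnley et al. (2020) for one-clock priced timed games. It also encodes assignments in one real variable, through value functions with exponentially many pieces. Our operations are different, since only one player moves that variable and every trade is made at the market's bid or ask.

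## 2 Market model

A **recombining tree** is a finite directed graph whose nodes are arranged in dates $0,\dots,n$. Every edge advances the date by one. Every node is reachable from the root $0$, and every node $v$ before date $n$ has a non-empty set $v^+$ of successors. The graph is an **event tree** if no node has two predecessors.

Each node carries a stock price $S(v)>0$ and a cash payoff $G(v)\ge0$. All amounts are discounted, so the interest rate is zero. The **ask** and **bid** are

$$a(v)=(1+\lambda)S(v),\qquad b(v)=(1-\mu)S(v),$$

where $\lambda\ge0$ and $0\le\mu<1$. We call $[b(v),a(v)]$ the **spread**. All data are rational and written in binary, and all nodes and edges are listed. "Polynomial" refers to the length of this description.

Reducing a stock position by $y$ shares, for $y$ of either sign, brings in the cash

$$\ell_v(y):=\min\{a(v)y,\ b(v)y\}.$$

On exercise, a position of $y$ shares is closed for an amount $\Lambda_v(y)$. Chalasani and Jha take $\Lambda_v(y)=S(v)y$, while Roux and Zastawniak take $\Lambda_v=\ell_v$. *All our results hold under both conventions.* Put $\kappa=1$ for the first and $\kappa=1-\mu$ for the second. Then $\Lambda_v(y)\le S(v)y$, and

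$$\Lambda_v(y)\le\kappa S(v)y,\quad\text{with equality for }y\ge0.\tag{2.1}$$

The option holder has a debt $x$ and a position $y$. At each node he either exercises or trades, charging the trade to his debt. His choice may depend on the whole past, and he must exercise by date $n$. He **succeeds** if on every path $x\le G(v)+\Lambda_v(y)$ at the exercise node $v$.

The **lower hedging price** $h_{\rm low}$ is the largest initial debt with which he can succeed, starting with no shares. The **upper hedging price** $h_{\rm up}$ is the least initial cash with which the seller can trade so that, on arrival at any node, cash plus $\Lambda_v(y)$ is at least $G(v)$.

We assume throughout that no node offers a sure profit. That is, a trader who starts there with nothing cannot trade and close his position at a stopping time with strictly positive cash on every path. A sufficient condition is

$$\min_{w\in v^+}S(w)\le S(v)\le\max_{w\in v^+}S(w)\quad\text{at every non-terminal }v,\tag{2.2}$$

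since $S$ is then a martingale under some measure. All our hard instances satisfy (2.2).

**Definition 2.1** The **buyer's problem** is to decide, given a market, a payoff and a rational $x$, whether $h_{\rm low}\ge x$.

**Definition 2.2** For a rational $\sigma>0$ and an integer $N\ge1$, the **binomial lattice** $\mathcal L_\sigma(N)$ has $n=N^2$ steps and up factor $u=1+\sigma/N$. Its nodes are the pairs $(t,j)$ with $|j|\le t\le n$ and $j\equiv t \pmod 2$. Node $(t,j)$ has price $u^j$ and successors $(t+1,j\pm1)$. We call $j$ its **level**.

## 3 Useful properties

Let $E_v:=G(v)+\Lambda_v$, and define

$$T_vg(y):=\sup_z\ \{g(z)+\ell_v(y-z)\}.\tag{3.1}$$

When finite, $T_vg$ is the least majorant of $g$ whose slopes lie in the spread at $v$. Put $f_v=E_v$ at terminal nodes, and elsewhere

$$g_v:=\min_{w\in v^+}f_w,\qquad f_v:=\max\{E_v,\ T_vg_v\}.\tag{3.2}$$

Up to sign, this is the buyer's recursion of Roux and Zastawniak (2009). Let $\Sigma$ be the set of all numbers $a(v),b(v),S(v)$, and let $\bar G=\max_vG(v)$.

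**Lemma 3.1**

(a) *A holder at $v$ with debt $x$ and position $y$ can succeed if and only if $x\le f_v(y)$. In particular $h_{\rm low}=f_0(0)$.*

(b) *The functions $f_v$ and $g_v$ are continuous with finitely many linear pieces. Each piece lies on a line with slope in $\Sigma$ and intercept in $[0,\bar G]$.*

(c) *The supremum defining $T_vg_v(y)$ is attained at $z=y$, or at a breakpoint $z$ of $g_v$ with $g_v(z)-\pi z\ge0$. Here $\pi=a(v)$ if $z>y$, and $\pi=b(v)$ if $z<y$.*

(d) *One can compute a polynomially bounded $\nu$ such that all these intercepts and breakpoints are ratios of integers of at most $\nu$ bits.*

**Proof** We argue backward in time. Terminal nodes are immediate. Suppose (a) and (b) hold at the successors of $v$, so that $g_v$ satisfies (b). A holder who trades from $y$ to $z$ can then succeed exactly when $x-\ell_v(y-z)\le g_v(z)$.

If $T_vg_v$ were infinite somewhere, it would be infinite at $0$. A holder without shares could then repay more than $\bar G$, and his trades would yield a sure profit. So the piecewise linear function maximized in (3.1) is bounded above and attains its supremum. This proves (a).

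Take a maximizer $z$ nearest to $y$, and suppose $z\ne y$. The function $z'\mapsto g_v(z')-\pi z'$ has a local maximum at $z$ and is not constant near $z$. Hence $z$ is a breakpoint. Its adjacent lines $c_1+s_1y$ and $c_2+s_2y$ satisfy $s_1\ge\pi\ge s_2$ and $s_1>s_2$. The line of slope $\pi$ through this breakpoint has intercept

$$g_v(z)-\pi z=\frac{(\pi-s_2)c_1+(s_1-\pi)c_2}{s_1-s_2}\in[0,\bar G].\tag{3.3}$$

This proves (c). The Lipschitz function $T_vg_v$ agrees at every point with a line of $g_v$ or with one of these finitely many new lines, which gives (b).

For (d), let $Q$ be a common denominator of $\Sigma$ and the payoffs. Let $\Pi$ be the product of the integers $Q(s-s')$ over all $s>s'$ in $\Sigma$. By (3.3), the intercepts at date $t$ are multiples of $1/(Q\Pi^{n-t})$. Each breakpoint is the intersection of two such lines. ■

**Theorem 3.2 (Polynomial space)** *On recombining trees, $h_{\rm low}$ can be computed exactly in polynomial space.*

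**Proof** Evaluate (3.2) recursively, letting $z$ range over $y$ and the ratios of $\nu$-bit integers. The depth is $n$. By Lemma 3.1 the result is exact and every stored number has polynomial length. ■

## 4 Two cases of polynomial complexity

Maxima, minima and $T_v$ can be computed in time polynomial in the number of pieces and their bit lengths. It therefore suffices to count pieces. The first result is essentially due to Roux and Zastawniak (2009), and we include it for comparison.

**Theorem 4.1 (Upper hedging price)** *On recombining trees, $h_{\rm up}$ is computable in polynomial time.*

**Proof** The largest debt that the seller can carry satisfies $\tilde f_v=\min\{\Lambda_v-G(v),\ T_v\min_w\tilde f_w\}$, with only the first term at terminal nodes. We have $h_{\rm up}=-\tilde f_0(0)$. Since $\tilde f_v\le f_v$, all suprema are finite, and the proof of Lemma 3.1 applies with intercepts in $[-\bar G,0]$. These functions are concave, so each has at most $|\Sigma|$ pieces. ■

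**Theorem 4.2 (Lower hedging price on event trees)** *On an event tree with $V$ nodes, every $f_v$ has $O(V^2)$ pieces, and $h_{\rm low}$ is computable in polynomial time.*

**Proof** Fix $\theta\notin\Sigma$ and subtract $\theta y$ from every function, so that no piece is flat. A *valley* is a local minimum. A *peak* is a local maximum, or an end of the real line at which the function tends to $+\infty$. There is always one more peak than there are valleys.

A valley of a minimum of functions is a valley of one of them. Likewise, a peak of a maximum is a peak of one of them.

We claim that $T_vg$ has no more peaks than $g$. If $\theta$ is outside the spread, $T_vg$ is monotone and has one peak. Otherwise every non-zero trade has a positive cost after the subtraction, so $T_vg$ strictly increases as $y$ moves toward a maximizer $z\neq y$. At a finite peak we therefore have $T_vg=g$. Since $g\le T_vg$, this is a peak of $g$. If $T_vg$ increases to $+\infty$ toward an end, the maximizers lie at least as far toward that end, so $g$ tends to $+\infty$ there too. This proves the claim.

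The concave function $E_v$ has one peak. Thus $f_v$ has at most one more valley than its successors have together. In an event tree their subtrees are disjoint, so $f_v$ has at most $V$ valleys. The same bound holds for all intermediate functions.

Now choose one $\theta$ between each two consecutive elements of $\Sigma$. Every breakpoint is a peak or valley for one of these, so there are at most $3V(2V+1)$ breakpoints. Lemma 3.1(d) bounds their lengths. ■

In a recombining tree two successors can share descendants, and the number of valleys can double. The next section makes this happen in a controlled way.

## 5 A stack machine

Let $I$ be $[0,1]$ or $\mathbb R$. For a continuous piecewise linear $F$ on $I$ and for $\alpha,\beta>0$, define

$$A_\alpha F(y):=\sup_{z\in I,\ z\ge y}\{F(z)-\alpha(z-y)\},\qquad B_\beta F(y):=\sup_{z\in I,\ z\le y}\{F(z)-\beta(y-z)\}.$$

These describe a chance to buy at a premium $\alpha$ over a reference price, and a chance to sell at a discount $\beta$.

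**Lemma 5.1** *Whenever the functions are finite, the following hold, as do their mirror images for $B$.*

(a) *If $F$ has slopes in $[-\beta',\alpha']$, with $\alpha',\beta'>0$, then $A_\alpha F$ has slopes in $[-\beta',\min(\alpha,\alpha')]$. If $\alpha\ge\alpha'$, then $A_\alpha F=F$.*

(b) *$A_\alpha A_{\alpha'}=A_{\min(\alpha,\alpha')}$ and $A_\alpha B_\beta F=\max\{A_\alpha F,B_\beta F\}$.*

(c) *If $F\le c$, then $F\le A_\alpha F\le c$, and $A_\alpha F(y)=c$ exactly when $F(y)=c$.*

**Proof** If $\alpha\ge\alpha'$, then $z=y$ is optimal. In general, let $y<y'$. Clearly $A_\alpha F(y)\ge A_\alpha F(y')-\alpha(y'-y)$. A candidate $z\ge y'$ for $A_\alpha F(y)$ contributes at most $A_\alpha F(y')$, and a candidate $z\in[y,y']$ contributes at most $F(y')+\beta'(y'-y)$. This proves (a).

For (b), all purchases are best made at the smaller premium, and buying shares in order to resell them only adds cost. Part (c) follows from continuity and $\alpha>0$. ■

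Fix an integer $m$ and positive rationals $\alpha_0,\dots,\alpha_m$ and $\beta_0,\dots,\beta_m$ with

$$0<\frac1{\alpha_i}-\frac1{\alpha_{i-1}}\le\frac1{\beta_i}-\frac1{\beta_{i-1}},\qquad 1\le i\le m.\tag{5.1}$$

Both sequences are then strictly decreasing.

**Definition 5.2** The machine has a stack of functions on $I$ and five instructions.

* **push** adds a constant, a line of slope $\alpha_0$, or the maximum of two lines of slopes $-\beta_0$ and $\alpha_0$. The intercepts are arbitrary rationals.
* **copy** duplicates the top entry.
* **min** replaces the top two entries by their minimum.
* **sell**$(i)$, for $1\le i\le m$, applies $B_{\beta_i}$ to the top entry.
* **buy**$(i)$, for $1\le i\le m$, applies $A_{\alpha_i}$ to a chosen entry. As a *side effect*, each entry $F$ below it may be replaced by $A_{\alpha'}F$, for some $\alpha'>0$ that the program does not control.

A **program** has at most $m$ instructions. It starts with an empty stack, holds at most four entries, keeps them finite, and ends with one entry. We denote this output by $F^I$. To **cap** the top entry at $c$ is to push $c$ and apply min.

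A **comb** of height $c$ is a function equal to $c$ outside finitely many disjoint open intervals, called its **notches**. On a notch $(l,r)$ with slopes $(\beta,\alpha)$ it equals

$$c-\min\{\beta(y-l),\ \alpha(r-y)\}.$$

Suppose that the closures of the notches lie in $I$. Three rules then apply.

1. $B_{\beta'}$ replaces the slope $\beta$ of each notch by $\min(\beta,\beta')$, and $A_{\alpha'}$ does the same for $\alpha$. Indeed, for $y\in(l,r)$ no $z<l$ is better than $z=l$ in $B_{\beta'}$. The comb is convex on $[l,y]$, so only $z=l$ and $z=y$ matter.
2. Capping at $c-d$, with $d\ge0$, shrinks $(l,r)$ to $(l+d/\beta,\ r-d/\alpha)$ and keeps its slopes.
3. The minimum of two combs of equal height with disjoint notches is the comb having all those notches.

**Example 5.3** *(One notch becomes two.)* On $I=\mathbb R$, let $F$ have height $0$ and one notch $(0,8)$ with slopes $(2,2)$. Then $\min\{-4,A_1F,B_1F\}$ has notches $(2,4)$ and $(4,6)$. Think of a trader with a reserve of $4$ who must leave the interval $(0,8)$. He will be offered either cheap purchases or cheap sales, and does not know which. He is safe if $y\le2$, if $y\ge6$, or if $y$ is exactly $4$. ■

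To iterate this construction, put

$$\Gamma:=1+\max_{1\le i\le m}\frac{1/\beta_{i-1}+1/\alpha_i}{1/\alpha_i-1/\alpha_{i-1}}>2,\qquad D_i:=\frac{\Gamma^{-i}}8\quad(i\ge0).$$

**Lemma 5.4 (Combs with many notches)** *Let $0=i_0<i_1<\dots<i_r\le m$. Let $c,l,w$ be rationals with $1/4\le l\le3/4$ and $0<w\le D_{i_r}$. There is a sequence of $10r+3$ instructions, using three stack places, that adds to the stack the comb of height $c$, with slopes $(\beta_r,\alpha_r)$ and notches*

$$l+\sum_{j=1}^r\xi_jD_{i_j}+(0,w),\qquad\xi\in\{0,1\}^r.$$

*It works for both choices of $I$, and it changes earlier entries only through side effects.*

**Proof** Write $\Delta_j=D_{i_j}$, and set

$$d_j=\frac{\Delta_j}{1/\alpha_j-1/\alpha_{j-1}},\qquad d_j'=\frac{\Delta_j}{1/\beta_j-1/\beta_{j-1}}.$$

By (5.1), $d_j'\le d_j$. Starting from $(h_r,l_r,w_r)=(c,l,w)$, define

$$h_{j-1}=h_j+d_j,\qquad l_{j-1}=l_j-\frac{d_j}{\beta_{j-1}},\qquad w_{j-1}=w_j+\frac{d_j}{\beta_{j-1}}+\frac{d_j}{\alpha_j}.$$

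If $w_j\le\Delta_j$, then $w_{j-1}\le\Gamma\Delta_j\le\Delta_{j-1}$. So $w_j\le\Delta_j$ for all $j$. The interval $[l_0,l_0+w_0]$ contains $l$ and has length at most $1/8$, so it lies in $[0,1]$.

We construct in turn the combs $F_j$ of height $h_j$, with slopes $(\beta_j,\alpha_j)$ and notches $l_j+\sum_{i\le j}\xi_i\Delta_i+(0,w_j)$. For $F_0$, push the maximum of the two lines forming its notch, and cap at $h_0$. For the inductive step we claim that

$$F_j=A_{\alpha_j}B_{\beta_j}\min\Big\{h_j,\ \ A_{\alpha_j}F_{j-1},\ \ B_{\beta_j}\min\{F_{j-1},\,h_j+d_j'\}\Big\}.\tag{5.2}$$

Let $(L,R)$ be a notch of $F_{j-1}$. After the cap at $h_j$, the second term in the braces turns it into

$$\big(L+d_j/\beta_{j-1},\ \ R-d_j/\alpha_j\big),$$

and the third term turns it into

$$\big(L+(d_j-d_j')/\beta_{j-1}+d_j'/\beta_j,\ \ R-d_j/\alpha_{j-1}\big).$$

The first interval has length $w_j$, and the second is its translate by $\Delta_j$. Both lie in $(L,R)$, and they are disjoint because $w_j\le\Delta_j$. The two outer operators give every notch the slopes $(\beta_j,\alpha_j)$. This proves (5.2).

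Formula (5.2) takes ten instructions, a cap counting as two: copy, cap, sell, buy on the lower copy, min, cap, sell, buy. ■

## 6 Evaluating quantified formulas

Consider a formula $Q_1\xi_1\cdots Q_k\xi_k\ \psi$, where each $Q_i$ is $\exists$ or $\forall$ and $\psi$ is in conjunctive normal form. We may assume that no clause contains both a variable and its negation.

**Theorem 6.1 (A program for a formula)** *From the formula one can compute a polynomially bounded $m$ with the following property. Given any slopes satisfying (5.1), one can construct in polynomial time a program whose output satisfies $F^I(0)\le0$, with equality exactly when the formula is true. This holds for both choices of $I$ and for all side effects.*

**Proof** The length of the program below does not depend on the slopes. Choose $m>k$ at least this length, and put $\alpha=\alpha_m$ and $\beta=\beta_m$. Define

$$\theta_i=\frac{D_i}{1/\alpha+1/\beta},\qquad c_0=\frac\alpha2,\qquad c_i=c_{i-1}+\theta_i.$$

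Encode a string $\xi\in\{0,1\}^i$ by the position

$$y_\xi:=\frac12+\sum_{j\le i}\Big(\xi_jD_j-\frac{\theta_j}\beta\Big)\in\Big[\frac38,\frac58\Big].$$

For $\xi$ of length $i-1$ we have $y_{\xi0}=y_\xi-\theta_i/\beta$ and $y_{\xi1}=y_\xi+\theta_i/\alpha$. Thus either move costs exactly $\theta_i$. Since $\Gamma>2$, distinct strings of length $k$ have positions at least $D_k$ apart.

Say that $\Phi$ *represents stage $i$* if $\Phi\le c_i$ and, for every $\xi\in\{0,1\}^i$,

$$\Phi(y_\xi)=c_i\iff Q_{i+1}\xi_{i+1}\cdots Q_k\xi_k\ \psi\ \text{ is true at }\xi.$$

By Lemma 5.1(c), side effects preserve this property. We keep such a function at the bottom of the stack.

*The clauses.* The assignments that falsify a clause form a subcube. Lemma 5.4 therefore supplies a comb of height $c_k$ with a notch of width $D_k$ centered at the position of each falsifying assignment. At $y_\xi$ this comb equals $c_k$ exactly when $\xi$ satisfies the clause. Push $c_k$ and take the minimum with each of these combs in turn. The result represents stage $k$.

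*The quantifiers.* Suppose that $\Phi$ represents stage $i\geq1$. By Lemma 5.4, add the comb $C$ of height $c_i$ with notches $(y_{\xi0},y_{\xi1})$, for $\xi\in\{0,1\}^{i-1}$. Its slopes $(\beta_{i-1},\alpha_{i-1})$ strictly exceed $(\beta,\alpha)$. Apply min, and call the result $\Psi$. It still represents stage $i$, because $C=c_i$ at the ends of the notches.

Fix $\xi\in\{0,1\}^{i-1}$. We claim that

$$C(z)-\alpha(z-y_\xi)\le c_{i-1}\quad(z\ge y_\xi),\qquad\text{with equality exactly at }z=y_{\xi1}.\tag{6.1}$$

For $z\ge y_{\xi1}$ this follows from $C\le c_i=C(y_{\xi1})$. For $y_\xi\le z<y_{\xi1}$ it says that $c_i-C(z)>\alpha(y_{\xi1}-z)$. This holds because $\alpha_{i-1}>\alpha$ and

$$\beta_{i-1}(z-y_{\xi0})>\theta_i\ge\alpha(y_{\xi1}-z).$$

Now $\Psi\le C$, and the supremum defining $A_\alpha\Psi(y_\xi)$ is attained. By (6.1), $A_\alpha\Psi(y_\xi)\le c_{i-1}$, with equality exactly when $\Psi(y_{\xi1})=c_i$. Symmetrically, $B_\beta\Psi(y_\xi)\le c_{i-1}$, with equality exactly when $\Psi(y_{\xi0})=c_i$.

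If $Q_i=\exists$, compute $A_\alpha B_\beta\Psi=\max\{A_\alpha\Psi,B_\beta\Psi\}$. If $Q_i=\forall$, compute $\min\{A_\alpha\Psi,B_\beta\Psi\}$, using copy. In either case cap at $c_{i-1}$. The result represents stage $i-1$.

*The initial purchase.* Let $\Phi$ represent stage $0$. Take its minimum with the line $c_0+\alpha_0(y-\frac12)$, and apply $A_\alpha$. Since $0<\alpha<\alpha_0$, the value at $0$ is at most $c_0-\alpha/2=0$. Equality holds exactly when $\Phi(\frac12)=c_0$, that is, when the formula is true.

The program uses one comb for each clause and each variable, and all its constants have polynomial length. Buy and sell act only on functions that are bounded above, so all entries are finite. ■

## 7 The binomial lattice

In this section and the next, fix rationals $0<\lambda<1$ and $0\le\mu<1$. We choose a reference price $p$, and **tilt** each function of the position by subtracting $py$.

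Suppose a tilted function has slopes in $[-\beta_0,\alpha_0]$. By (3.1), trading at $v$ acts on it as follows.

* If the spread contains $[p-\beta_0,p+\alpha_0]$, it does nothing.
* If $a(v)=p+\alpha$ with $\alpha>0$, and $b(v)\le p-\beta_0$, it applies $A_\alpha$.
* If $b(v)=p-\beta$ with $\beta>0$, and $a(v)\ge p+\alpha_0$, it applies $B_\beta$.

The same is true when positions are restricted to $I$. A program will be laid out in reverse order of time, so that the backward induction executes it.

Fix a rational $\sigma>0$. Given $m$, we use $\mathcal L_\sigma(N)$ with $N=C_0m$, where $C_0$ is a large integer depending only on $\sigma,\lambda,\mu$. Write $a_j,b_j$ for the ask and bid at level $j$, and put $\delta=\kappa\lambda/4$. For $i=1,2,3$ let $J_i$ be the least level with $\kappa u^{J_i}\ge\kappa+i\delta$. Set

$$p=\kappa u^{J_2},\qquad\beta_0=p-\kappa u^{J_1},\qquad\alpha_0=\kappa u^{J_3}-p.$$

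In a bounded range, consecutive asks or bids differ by $O(1/N)$. For $1\le i\le m$ we can therefore make $p+\alpha_i$ an ask and $p-\beta_i$ a bid, with

$$\frac1{\alpha_i}=\frac{m+i}{\delta m}+O(1/N),\qquad\frac1{\beta_i}=\frac{m+2i}{\delta m}+O(1/N).$$

These estimates also hold for $i=0$. For large $C_0$ they imply (5.1), and we also have

$$u\le2,\quad J_1>12,\quad b_{12}\le p-\beta_0,\quad a_{-1}\ge p+\alpha_0,\quad u^{-12}(p+\alpha_m)>p.\tag{7.1}$$

**Proposition 7.1** *Given a program with these slopes, one can construct in polynomial time a non-negative payoff on $\mathcal L_\sigma(N)$ and an integer $K$ such that*

$$F^{[0,1]}(y)\ \le\ f_0(y)-py-K\ \le\ F^{\mathbb R}(y),\qquad0\le y\le1,$$

*for a certain choice of side effects.*

**Proof** *Step 1: the layout.* We draw lattice paths, called *strands*, starting with a single strand at the root. Between instructions the date is even and there is one strand for each stack entry. They occupy levels $0,4,8,12$ in order from the bottom of the stack. A strand with nothing to do steps alternately down and up. Reading the program from its last instruction to its first, we draw the following.

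* **min.** The top strand climbs from its level $j$ to $j+2$ and splits. Its two branches reach $j$ and $j+4$ two steps later.
* **copy.** The top two strands, at $j$ and $j+4$, meet at $j+2$ after two steps. The merged strand descends to $j$.
* **sell**$(i)$. The top strand climbs straight to the level with bid $p-\beta_i$ and returns.
* **buy**$(i)$. The chosen strand descends straight to the level with ask $p+\alpha_i$ and returns. The strands below it move in parallel.
* **push.** The top strand leaves the stack and climbs straight until date $n$. We call it a *ray*. For each pushed line, of slope $-\beta_0$, $0$ or $\alpha_0$, we *mark* the ray's node at level $J_1$, $J_2$ or $J_3$ respectively, and label it with the line's intercept.

Each instruction takes at most $C_1N$ steps, and each ray reaches its marks within $C_1N$ steps, where $C_1$ depends only on $\sigma,\lambda,\mu$. Everything fits before date $N^2$ once $C_0>2C_1$.

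At any date distinct strands, including rays, are at least four levels apart, except one step after a split or one step before a merge. In those two cases they are two levels apart. Their common predecessor is the splitting node in the first case, and lies off the strands in the second. Hence every lattice edge between strand nodes is an edge that we drew.

*Step 2: an ideal market.* Keep only the strands, and cut each ray at its last mark. Restrict positions to $I$. Allow exercise only at marks, where a holder of $y$ shares receives the label plus $\kappa S(v)y$. Let $\varphi_v^I$ be the resulting tilted value functions.

The spread at every ray node up to a mark contains that mark's price $\kappa S$. So a ray carries exactly the pushed function back to its starting node. A split takes a minimum, and a merge copies a function. By (7.1), trading at levels $-1,\dots,12$ does nothing. By Lemma 5.1(a,b), the excursions apply $B_{\beta_i}$ and $A_{\alpha_i}$. A strand dragged down in parallel meets only asks above $p$, by (7.1), so it undergoes a permitted side effect. Therefore $\varphi_0^I=F^I$.

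Let the integer $M\geq0$ bound the absolute values of all pushed lines on $[0,1]$. Then $|\varphi_v^{[0,1]}|\le M$ for every $v$.

*Step 3: the payoff.* Put

$$K=2\cdot3^n(M+2),\qquad W=K+M+2.$$

A mark pays $K$ plus its label. Every other node on a strand or ray pays $0$. All remaining nodes pay $W$.

For $y\in[0,1]$, a node paying $W$ has $f_v(y)\ge W\ge K+py+M$, since $p<2$. Backward induction and (2.1) now give

$$f_v(y)\ge K+py+\varphi_v^{[0,1]}(y),\qquad 0\le y\le1,$$

at all nodes of the ideal market. This is the first inequality.

*Step 4: the second inequality.* The price is a martingale when the up probability is $q=1/(1+u)$, and $q,1-q\ge1/3$. Averaging over the two successors in (3.2) shows that $f_v(y)\le W+S(v)y$ for all $v$ and $y$.

Start with $y\in[0,1]$ and debt $f_0(y)\ge K-M$, and follow a successful strategy. On arrival at a node $v$ with debt $x'$ and position $y'$, put

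$$Z=W-x'+S(v)y'.$$

Then $Z\ge0$ by Lemma 3.1(a). Trading cannot increase $Z$, so whenever the holder continues, $qZ_{\rm up}+(1-q)Z_{\rm down}\le Z$. Hence $Z$ grows by a factor of at most $3$ per step. Initially $Z\le2(M+2)$, so always $Z\le K<W$.

Successful exercise at a node paying $0$ requires $x'\le S(v)y'$, that is, $Z\ge W$. So it never happens. Any path that follows strands and then a ray to date $n$ pays $0$ everywhere except at the marks of that ray. On such a path the holder must therefore exercise at a mark. By (2.1), his strategy succeeds in the ideal market with $I=\mathbb R$ and debt $f_0(y)-K$. Thus $f_0(y)-K\le py+F^{\mathbb R}(y)$. ■

**Theorem 7.2 (Lower hedging price in the binomial lattice)** *Fix rationals $\sigma>0$, $0<\lambda<1$ and $0\le\mu<1$. Under either liquidation convention, the buyer's problem on the lattices $\mathcal L_\sigma(N)$, with the table of payoffs as input, is PSPACE-complete.*

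**Proof** Membership is Theorem 3.2. For hardness, apply Proposition 7.1 at $y=0$ to the program of Theorem 6.1. If the formula is true, then $h_{\rm low}=K$. If it is false, then $h_{\rm low}<K$. The result follows from Theorem A.1. ■

**Corollary 7.3 (Size of the backward induction)** *With the same fixed parameters, there is a $c>0$ such that, for infinitely many $n$, some payoff on the $n$-step lattice gives $f_0$ at least $2^{c\sqrt n}$ linear pieces.*

**Proof** Use the program of Lemma 5.4 with $i_j=j$ and $m=10r+3$. Its two outputs coincide on $[0,1]$. There $f_0(y)-py-K$ is a comb with $2^r$ notches, while $\sqrt n=C_0(10r+3)$. ■

**Remark 7.4** In the proof of Theorem 7.2, a false formula gives $h_{\rm low}\le K-2^{-\nu}$, by Lemma 3.1(d). Let $x=K-2^{-\nu-1}$. The quote $x$ offers the buyer an arbitrage, meaning $x<h_{\rm low}$, exactly when the formula is true. If we change the root payoff to $x$, immediate exercise attains the buyer's price exactly when the formula is false. So detecting a buyer's arbitrage and deciding whether to exercise are both PSPACE-complete.

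## 8 The American put

The payoff in Section 7 was designed for the reduction. We now fix the payoff and put the formula into the stock price instead.

**Theorem 8.1 (Lower hedging price of a put)** *Fix rationals $0<\lambda<1$ and $0\le\mu<1$. Under either liquidation convention, the buyer's problem for $G=(1-S)^+$, with the recombining tree as input, is PSPACE-complete. This remains true when $S(0)=1$, condition (2.2) holds, every node has at most four successors, and distinct nodes of the same date have distinct prices.*

**Proof** By Theorem 3.2 only hardness is needed. We run the program of Theorem 6.1 in a narrow window of positions near half a share. Put

$$p=\frac{(1-\lambda)(1-\mu)}4,\quad s=\frac p{1+\lambda},\quad\gamma=p-\kappa s,\quad\delta=\frac{\lambda p}{100},\quad H=1-s-\frac\gamma4.$$

Then $s>p/2$, $\ 50\delta\le\gamma\le p$ and $H\ge11/16$. Take $\alpha_i=\beta_i=\delta m/(m+i)$, which satisfies (5.1).

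Let $M$ bound the absolute values of the pushed lines on $[0,1]$, and put $\eta=\delta/(M+2)$. The *window* is $[\frac12,\frac12+\eta]$. We transfer a machine function $F$ to it by

$$\hat F(y):=H+\eta F\big((y-\tfrac12)/\eta\big).$$

This preserves slopes and commutes with the machine's operations. Until Step 4 all functions are tilted.

*Step 1: tents.* Let $e_S(y):=(1-S)^++(\kappa S-p)y$. By (2.1), the exercise value at price $S$ is at most $e_S$, with equality for $y\ge0$. Note that $e_s(y)=H-\gamma(y-\frac14)$, and that $e_S\le e_s$ on $[0,1]$ whenever $s\le S\le1$. Call a node *absorbing* if the price stays constant after it. At such a node $f_v=E_v$.

Suppose $\frac12\le y_0\le\frac12+\delta$ and $|h_0-H|\le\delta$. Then $e_s(y_0)<h_0<1-py_0$. Hence the prices

$$S^-=\frac{1-py_0-h_0}{1-\kappa y_0}\in(0,s),\qquad S^+=\frac{h_0+py_0}{\kappa y_0}>1$$

satisfy $e_{S^\pm}(y_0)=h_0$. The function $\min\{e_{S^-},e_{S^+}\}$ rises until $y_0$ and then falls, with slopes of absolute value between $\gamma$ and $2$. We call a pair of absorbing nodes with these prices a *tent* with apex $(y_0,h_0)$.

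*Step 2: the pushed functions.* For each pushed $F$ we construct a *source* node $w$, with $S(w)\in[s,\frac14]$, such that

$$f_w\le\max\{e_{S(w)},\hat F\}\ \text{ on }\mathbb R,\qquad f_w\ge\hat F\ \text{ on the window.}\tag{8.1}$$

Suppose first that $\hat F$ is a line of slope $\theta\in\{0,\delta\}$. Give $w$ the ask $p+\theta$. Let its successors be the tent whose apex is on this line at $y=\frac12+\eta$. The tent lies below the line, and $T_w$ fixes the line. From any position in the window, buying up to the apex attains the line. This proves (8.1).

Now let $\hat F=\max\{L_1,L_2\}$, with slopes $-\delta$ and $\delta$. Let $w'$ be the source for $L_2$, whose price is $S_1=(p+\delta)/(1+\lambda)$. On $[0,1]$ we have $|L_1-H|\le2\delta$ and $|e_{S_1}-e_s|\le\delta$. So $L_1$ meets $e_{S_1}$ at a point $(y_1,h_1)$ with $\frac18<y_1<\frac38$ and $h_1\ge H-2\delta$.

Put $S_2=(h_1+py_1)/(\kappa y_1)>1$, so that $e_{S_2}(y)=h_1y/y_1$. Give $w$ the bid $p-\delta$. Its successors are $w'$ and an absorbing node of price $S_2$.

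The lines $e_{S_1}$, $L_1$, $e_{S_2}$ pass through $(y_1,h_1)$, in increasing order of slope. Hence

$$g_w\le\max\big\{\min\{e_{S_1},e_{S_2}\},\ L_2\big\}\le\hat F.$$

The spread at $w$ contains $[p-\delta,p+\delta]$, so $T_w$ fixes $\hat F$. This gives the upper bound in (8.1).

For the lower bound, start in the window. Selling down to $y_1$ and exercising at the next node attains $L_1$. Not trading attains at least $L_2$, because there $e_{S_2}\ge\frac43(H-2\delta)>H+\delta\ge L_2$.

*Step 3: the layout.* Choose four distinct *resting prices* strictly between $(p+\delta)/(1+\lambda)$ and $(p-\delta)/(1-\mu)$, one for each stack place. Their spreads contain $[p-\delta,p+\delta]$. Lay out the program in reverse order, allowing three periods for each instruction.

For min the top strand splits, and for copy the top two strands merge. For buy or sell the strand visits the price with the required ask or bid and returns. For push it moves to the source node. The other strands stay at their resting prices, so there are no side effects. Let $\varphi_v^I$ be the machine function belonging to the strand or source node $v$.

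Give every resting or trading node two more successors, forming the tent with apex $(\frac12,H+\delta)$. Let $U$ be the function of this tent from Step 1. On the window $U\ge H+\delta-2\eta=H+\eta M$. So (8.1) and backward induction give

$$f_v\ge\hat\varphi_v^{[0,1]}\quad\text{on the window.}\tag{8.2}$$

For an upper bound, we first claim that

$$\min\{U,e_S\}\le H-\delta\ \text{ on }\mathbb R,\qquad s\le S\le1.\tag{8.3}$$

Indeed, if $|y-\frac12|\le\frac18$, then $e_S(y)\le e_s(\frac38)=H-\gamma/8$. Otherwise $U(y)\le H+\delta-\gamma/8$. Next we show by backward induction that

$$\min\{U,f_v\}\le\max\{\hat\varphi_v^{\mathbb R},\ H-\delta\}\quad\text{on }\mathbb R.\tag{8.4}$$

At sources this follows from (8.1) and (8.3). At a resting or trading node, the added tent and the induction hypothesis give $g_v\le\max\{\min_w\hat\varphi_w^{\mathbb R},H-\delta\}$, where $w$ ranges over the successors outside the tent. The operator $T_v$ distributes over maxima. It also fixes constants, since the spread contains $p$. Thus $T_vg_v$ is at most the right side of (8.4), and (8.3) takes care of exercise.

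Let $v_1$ be the first resting node. Since $U(\frac12)=H+\delta$, inequalities (8.2) and (8.4) and Theorem 6.1 show that the tilted value $f_{v_1}(\frac12)$ is at least $H$ exactly when the formula is true.

*Step 4: the root.* We now use untilted functions. Add a root of price $1$. Its successors are $v_1$ and an absorbing node of price $S^*=(2H+p)/\kappa$. We have $\kappa S^*\ge2-\frac32p>1+\lambda$, so

$$x:=\frac{\kappa S^*-(1+\lambda)}2=H+\frac p2-\frac{1+\lambda}2>0.$$

Immediate exercise yields $0$. A position $z<\frac12$ supports an initial debt of at most $(\kappa S^*-1-\lambda)z<x$, because of the absorbing node. For $z\ge\frac12$, the quantity $f_{v_1}(z)-(1+\lambda)z$ is strictly decreasing, since the slopes of $f_{v_1}$ are at most $a(v_1)<1+\lambda$. At $z=\frac12$ the absorbing node supports exactly $x$. Therefore $h_{\rm low}\ge x$ if and only if $f_{v_1}(\frac12)\ge H+p/2$, that is, if and only if the formula is true.

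Finally, identify absorbing nodes of equal date and price. Absorbing prices lie outside $[s,1]$ and all other prices lie inside it. At each date at most one node is neither resting nor absorbing, and its price is not a resting price. Thus distinct nodes of a date have distinct prices. Every non-absorbing node has successors both above and below its price, so (2.2) holds. The construction takes polynomial time. ■

## 9 Approximating the lower hedging price

The reductions distinguish prices whose relative difference is exponentially small. The next theorem shows that high precision is essential to them. Geometric rounding is a standard device in approximation schemes (see Halman et al., 2014). Here it applies because, by Lemma 3.1, all intercepts are non-negative.

**Theorem 9.1 (Approximation scheme)** *On any recombining tree in which no node offers a sure profit, and for any $0<\varepsilon<1$, one can compute a number $h$ with*

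$$(1-\varepsilon)h_{\rm low}\le h\le h_{\rm low},$$

*together with a successful strategy for the debt $h$, in time polynomial in the input size and $1/\varepsilon$.*

**Proof** We may assume that $n\ge1$ and that $1/\varepsilon$ is an integer. Put $\rho=1+\varepsilon/n$. Let $L$ be the least integer with $\rho^L\ge2^\nu\rho^n$, so that $L=O(n(\nu+1)/\varepsilon)$. Restrict positions to the grid

$$Y=\{0\}\cup\{\pm\rho^i:|i|\le L\},$$

and let $F_v$ be the solution of (3.2) with $y,z\in Y$. This finite recursion takes polynomial time. It supplies a successful strategy for the debt $h=F_0(0)$, and $F_v\le f_v$.

Write $g^{[r]}(y)=\rho^{-r}g(\rho^ry)$. If all lines of $g$ have non-negative intercepts, then $\theta\mapsto g(\theta y)/\theta$ is non-increasing. Hence

$$g(\theta y)\ge\theta g(y),\qquad0<\theta\le1.\tag{9.1}$$

In particular $g^{[r]}$ decreases with $r$. We claim that $F_v\ge f_v^{[r]}$ on $Y$ whenever $v$ is $r$ dates from expiry.

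For $r=0$ this is clear. Let $r\ge1$, and write $g=g_v$. By induction $\min_wF_w\ge g^{[r-1]}$ on $Y$. Also $E_v^{[r]}\le E_v$, and $(T_vg)^{[r]}=T_v(g^{[r]})$ because $\ell_v$ is positively homogeneous. So for $y\in Y$ it suffices to find $z'\in Y$ with

$$g^{[r-1]}(z')+\ell_v(y-z')\ge T_v(g^{[r]})(y).\tag{9.2}$$

Let $z$ be the maximizer on the right that Lemma 3.1(c) provides after rescaling. If $z=y$, take $z'=y$. Otherwise $\rho^rz$ is a breakpoint of $g$, and $g^{[r]}(z)-\pi z\ge0$ for the trading price $\pi$. By Lemma 3.1(d), either $z=0$ or $\rho^{-L}\le|z|\le\rho^L$.

Round $z$ away from zero to the nearest $z'\in Y$, with $z'=0$ if $z=0$. Then $z'=\theta\rho z$ for some $\theta\in[1/\rho,1]$. By (9.1),

$$g^{[r-1]}(z')-\pi z'\ \ge\ \theta\rho\,\big(g^{[r]}(z)-\pi z\big)\ \ge\ g^{[r]}(z)-\pi z.$$

The grid point $y$ does not lie strictly between $z$ and $z'$. So the rounding does not reverse the trade, and $\ell_v(y-z')=\pi(y-z')$. Adding $\pi y$ to the last display gives (9.2).

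At the root, $h\ge\rho^{-n}h_{\rm low}\ge(1-\varepsilon)h_{\rm low}$. ■

## 10 Concluding Remarks

For one stock and cash settlement, the complexity of the two prices in (1.1) is as follows.

| | Event tree | Recombining tree |
|---|---|---|
| $h_{\rm up}$, exactly | polynomial | polynomial |
| $h_{\rm low}$, exactly | polynomial | PSPACE-complete (decision problem) |
| $h_{\rm low}$, within a factor $1-\varepsilon$ | polynomial | polynomial in the size and $1/\varepsilon$ |

The seller's formula looks the more complicated of the two, because it needs randomized stopping times. Yet the seller's problem is convex. The buyer must make an indivisible exercise decision, and transaction costs let his stock position remember the past. Together these suffice to encode any polynomial-space computation. In particular, unless NP = PSPACE, neither $h_{\rm low}\ge x$ nor $h_{\rm low}<x$ has efficiently checkable certificates of size polynomial in the lattice.

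Several questions remain. Our theorems fix either the market or the payoff, and they do not show that the ordinary put is hard in the ordinary lattice. Theorem 7.2 uses about $\sqrt n$ price levels within one spread, so it leaves open the regime in which costs shrink like $1/\sqrt n$. Finally, the proofs of Theorems 4.2 and 9.1 use the order of the real line. We do not settle what happens with two stocks.

## A Appendix: Polynomial space

PSPACE is the class of decision problems solvable with polynomial memory. It contains NP and is closed under complement. A problem in PSPACE is *complete* if every problem in the class reduces to it in polynomial time. We use the following result of Stockmeyer and Meyer (1973).

**Theorem A.1** *It is PSPACE-complete to decide the truth of $Q_1\xi_1\cdots Q_k\xi_k\ \psi$, where the $\xi_i$ are Boolean variables, each $Q_i$ is $\exists$ or $\forall$, and $\psi$ is in conjunctive normal form.*
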